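# Asymptotic optimality of index policies for multi-machine maintenance with few repairmen and imperfect interventions: the pure deterioration case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Index policies are a standard way of allocating $R$ repairmen among $M$ deteriorating machines. Their usual justification, the Weber–Weiss theorem, needs $R$ proportional to $M$, finitely many machine types and a globally attracting fluid limit. We give a guarantee that needs none of these and applies when $M/R$ is large. We treat the model without breakdowns, under long-run average cost. Each machine gains a unit of wear per period with its own fixed probability, bounded away from 0 and 1. An intervention leaves a random fraction of the wear, up to a light-tailed error, and all parameters lie in fixed bounded ranges. We prove that ranking machines by weighted wear asymptotically enforces a fixed control limit on each machine. For operation costs of a common degree and affine intervention costs, this yields the optimal cost and the cost of every such ranking in closed form. For these costs and perfect, geometric or uniform repair outcomes, Whittle's index policy is within a factor $1+O((R/M)^{1/200})$ of optimal, even with one repairman and no two machines alike. If large repair errors are no more likely than small ones, ignoring imperfection loses asymptotically at most 1.04% for linear costs and 0.70% for quadratic costs.

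## 1. Introduction

A maintenance crew is usually much smaller than the fleet it serves. The machines differ in how fast they wear, in what their wear costs, and in how well they respond to an intervention. The optimal schedule is out of computational reach, so it is common to attach an index to each state of each machine and to attend the machines with the largest indices.

Ruiz-Hernández, Pinar-Pérez and Delgado-Gómez (2020) develop such a policy for interventions with an uncertain outcome. They test it with two or three repairmen and up to fifty different machines. It performs very well, and so does a policy that pretends that interventions are perfect. The theoretical support they cite is the asymptotic optimality theorem of Weber and Weiss (1990). That theorem concerns large crews and many copies of each machine, and it assumes a stability property that is rarely verifiable.

This article supplies a theory for small crews and dissimilar machines. We work in the pure deterioration version of their model, with wear probabilities that do not depend on the state, parameters in fixed bounded ranges, and long-run average cost. As $M/R\to\infty$, uniformly in $R\ge1$, we prove the following.

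1. A policy that ranks machines by weighted wear makes almost all interventions close to one explicit level of weighted wear (Theorem 1).
2. For operation costs of any shape that tend to infinity at most polynomially, a suitably weighted ranking is asymptotically optimal. This requires intervention costs with controlled increments, and that Whittle's relaxation use the whole crew and have comparable control limits (Theorem 2).
3. For operation costs of a common degree and affine intervention costs, the limiting performance ratio of every such ranking is explicit (Theorem 3). It equals one for Whittle's index under perfect, geometric or uniform repair (Corollary 1). The formula also gives the exact worst-case price of ignoring imperfection when repair errors have non-increasing probabilities (Corollary 2).

Randomness of wear is essential. Theorem 1 is false when wear is replaced by its mean, so it cannot be obtained from a globally attracting fluid limit. The proof uses fluctuations that vanish on the fluid scale.

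## 2. Literature Review

Whittle (1988) introduced restless bandits, their Lagrangian relaxation and the index policy. Maintenance indices were derived by Whittle (1996), Glazebrook, Mitchell and Ansell (2005), and Glazebrook, Ruiz-Hernández and Kirkbride (2006). Niño-Mora (2006) and Ayesta, Gupta and Verloop (2021) give the average-cost index formula for threshold models that we use. These works concern the existence and computation of indices.

Weber and Weiss (1990), Verloop (2016) and Gast, Gaujal and Yan (2023) prove asymptotic optimality under a global attractor hypothesis, for finitely many types and a proportionally growing number of servers. Kriouile, Assaad and Maatouk (2021) prove convergence of the fluid model for an age-of-information problem with two classes. Zhang, Hong and Wang (2025) allow all arms to differ, but they use a proportional budget and a policy that is not an index rule. Niño-Mora (2023) surveys the area.

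For a fixed number of servers, the closest guarantees that we know of are constant factors. The square-root rule and the greedy policy for deterministic periodic maintenance are studied by Anily, Glass and Hassin (1998) and Bar-Noy et al. (2002). Kuszmaul (2022) bounds the greedy rule for the related bamboo trimming problem. Guha, Munagala and Shi (2010) give 2-approximations for several classes of restless bandits, and Kadota et al. (2018) bound Whittle's policy for age of information. Exact optimality is known in special cases, such as two sources (Tripathi and Modiano, 2019) or identical two-state machines (Tian and Shone, 2026).

To our knowledge, Whittle's policy has not previously been proved asymptotically optimal for a maintenance model with a fixed crew and pairwise different machines, even with perfect repair. Our repair model includes the proportional model of Kijima (1989). The proof draws on two familiar ideas. A monotone map of the line cannot keep expanding along typical orbits, and forward paths can be counted by summing backwards in time, as in the fluctuation identity of Crooks (1999).

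Section 3 formulates the problem and Section 4 analyses the dynamics of index policies. Section 5 derives their costs, Section 6 assesses alternative policies, and Section 7 concludes.

## 3. The Multi-Machine Maintenance Problem with Few Repairmen

### 3.1 Mathematical formulation

Write $n=M/R$. Machine $i$ has wear $X_i(t)\in\{0,1,\dots\}$. In each period the manager chooses a set $Q(t)$ of at most $R$ machines for intervention.

A machine outside $Q(t)$ operates. In state $x$ it costs $K_i(x)\ge0$ and moves according to $P_i^0$. A machine in $Q(t)$ costs $C_i(x)\ge0$ and starts the next period in a random state $Y_i(x)\le x$, with law $P^1_i(x,\cdot)$. Given the actions, transitions are independent.

Fix a constant $\Lambda\ge2$.

**Assumption 1.** $P_i^0(x,x+1)=p_i=1-P_i^0(x,x)$, where $1/\Lambda\le p_i\le1-1/\Lambda$.

**Assumption 2.** For each $i$ there is a random fraction $\theta_i\in[0,1]$, whose law does not depend on $x$, with $\Pr(\theta_i>1-\delta)\le\Lambda\delta$ for all $\delta>0$. For every $x$ it can be coupled with $Y_i(x)$ so that
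$$E\exp\big(|Y_i(x)-\theta_ix|/\Lambda\big)\le\Lambda .$$

Put $\mu_{i,m}=1-E\theta_i^m$. Assumption 2 gives $1/(2\Lambda)\le\mu_{i,m}\le1$ for $m\ge1$.

The repair law in the experiments of Ruiz-Hernández et al. (2020) is
$$P_i^1(x,y)=\frac{e^{-\nu_iy}}{\sum_{z<x}e^{-\nu_iz}},\qquad 0\le y<x, \tag{1}$$
and we set $Y_i(0)=0$. If $\nu_i$ is bounded away from zero (geometric repair, or perfect repair when $\nu_i=\infty$), Assumption 2 holds with $\theta_i=0$. If $\nu_i=0$ (uniform repair), it holds with $\theta_i$ uniform on $[0,1]$.

**Definition 1 (Linear index policy).** Let $h_i\in[1/\Lambda,\Lambda]$ be weights, and let $\varphi_i$ satisfy $|\varphi_i(x)-h_ix|\le\Lambda$. The associated *linear index policy* intervenes in the $R$ machines with the largest $\varphi_i(X_i(t))$, breaking ties by machine label.

Applying one strictly increasing function to all indices leaves the policy unchanged. By taking signed roots, the definition therefore covers all indices of the form $(h_ix)^{k+1}+O(1+x^k)$, after enlarging $\Lambda$.

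The initial state is arbitrary. We write $V^h$ for the long-run expected average cost of a linear index policy with weights $h$. We write $V^*$ for the infimum, over all non-anticipating policies, of the lower limit of the expected average cost.

Throughout, constants $c>0$ and those in $O(\cdot)$ depend only on $\Lambda$ and on the exponents $k,m$ where these occur. The ratio $n$ is assumed to exceed a constant of the same kind.

### 3.2 The cut-off level

Call $Z_i=h_iX_i$ the *weighted wear* of machine $i$, and $v_i=h_ip_i\in[\Lambda^{-2},\Lambda]$ its *speed*. The *cut-off level* $G(t)$ is the $R$-th largest of the $Z_i(t)$. Under a linear index policy,
$$Z_i(t)\ge G(t)-2\Lambda\ \ (i\in Q(t)),\qquad Z_i(t)\le G(t)+2\Lambda\ \ (i\notin Q(t)),\qquad G(t+1)\le G(t)+\Lambda. \tag{2}$$
The last inequality holds because no $Z_i$ rises by more than $\Lambda$ in a period.

If the cut-off stayed at a large constant $g$, machine $i$ would need about $v_i/(\mu_{i,1}g)$ interventions per period. These rates add up to $R$ when
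$$g=\frac1R\sum_{i=1}^M\frac{v_i}{\mu_{i,1}}. \tag{3}$$
This number is of exact order $n$.

**Comment.** The cut-off need not settle when wear is deterministic. Take $R=1$, $p_i=1$, perfect repair, $\varphi_i(x)=e^{i/M}x$ and $X_i(0)=M-i$. The machines are then served in cyclic order for ever. Indeed, the machine whose turn it is has wear $M-1$. The one $d$ places later has wear $M-1-d$ and a weight at most $e^{d/M}$ times as large, and $e^{d/M}(1-d/(M-1))<1$. So $G$ sweeps repeatedly from about $M$ to about $eM$. Up to a change of scale, this is the system obtained from a fleet with a common $p_i<1$ when wear is replaced by its mean.

## 4. Analysis of the Cut-Off Level

In this section Assumptions 1 and 2 hold and a linear index policy is fixed.

The idea of the proof is as follows. When the cut-off rises with slope $u$, two nearby trajectories of a machine of speed $v$ reach it with their time lag multiplied by $1/(1-u/v)$. Random wear prevents a machine from staying on a trajectory along which these factors multiply up exponentially. So the average of $-v\log(1-u/v)$ over its interventions is at most about zero. But exactly $R$ interventions are made in each period, so the average of $u$ over all interventions is zero. Strict convexity then forces $u\approx0$.

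### 4.1 The stationary regime

For a stationary version of the system, let $\langle F\rangle=R^{-1}E\sum_{i\in Q(0)}F_i$ denote the average of a quantity $F$ over interventions.

**Lemma 1.** *The time-averaged laws of the state converge, with all moments, to a stationary law. Under this law:*

*(a) $\langle Z^m\rangle=O(n^m)$ and $E\sum_iZ_i^m=O(Mn^m)$ for each integer $m\ge1$;*

*(b) $\langle|Z-G|\rangle=O(1)$;*

*(c) $\Pr\big(G<n/(4\Lambda^2)\big)=O(e^{-cn})$.*

**Proof.** (a) The conditional drift of $\sum_iZ_i^m$ is at most
$$O\Big(\sum_i(1+Z_i^{m-1})\Big)-\frac1{2\Lambda}\sum_{i\in Q}Z_i^m.$$
By (2), $\sum_i(1+Z_i^r)=O\big(n\sum_{i\in Q}(1+Z_i^r)\big)$ for $r=m-1$ and $r=m$. Young's inequality therefore bounds the drift by
$$O(Rn^m)-\frac1{4\Lambda}\sum_{i\in Q}Z_i^m\ \le\ O(Rn^m)-\frac cn\sum_iZ_i^m .$$
So all moments are bounded in time. The time-averaged laws of a countable Markov chain converge pointwise. The moment bounds make the limit a stationary probability law and give convergence of moments. Under that law the mean drift is zero, which proves (a).

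(b) Let $\Xi(t)=\sum_i(Z_i(t)-G(t))^+$. Fewer than $R$ terms are non-zero, so
$$\Xi(t+1)\le\sum_i\big(Z_i(t+1)-G(t)-3\Lambda\big)^++R\big(G(t)+3\Lambda-G(t+1)\big).$$
The last term has mean $3\Lambda R$. By (2), the summand vanishes for $i\notin Q(t)$. For $i\in Q(t)$ it is at most $\theta_i(Z_i(t)-G(t))^++h_i|Y_i-\theta_iX_i(t)|$. Hence $E\Xi\le(1-\frac1{2\Lambda})E\Xi+O(R)$. Together with (2), this gives (b).

(c) Generate the wear of each machine by tossing a coin in every period. During the last $\lfloor n/2\rfloor$ periods at least $M/2$ machines had no intervention. If $G<n/(4\Lambda^2)$, at least $M/2-R\ge M/4$ of them had fewer than $n/(4\Lambda)$ successes. The expected number of machines with so few successes is $O(Me^{-cn})$, and Markov's inequality applies. **q.e.d.**

For the rest of the section the system is stationary with this law.

### 4.2 Blocks and regular interventions

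Set
$$N=\lfloor n^{1/48}\rfloor,\qquad \eta=N^{-3},\qquad \ell=N^{15},\qquad \tau=\lceil n/N^4\rceil,\qquad T=\ell\lceil N^2n/\ell\rceil .$$
Divide $[0,T]$ into windows $[w\ell,(w+1)\ell]$. We subdivide each window along the convex minorant of $G$.

Consider the slopes $u_r=-N^2+r\eta$, for $r=0,1,\dots$, up to the first one that exceeds $\Lambda$. There are $O(N^5)$ of them. Let $b_r$ be the first minimiser of $G(t)-u_rt$ over the integers of the window. The $b_r$ are non-decreasing, and by (2) the last one is $(w+1)\ell$.

The non-empty intervals among $(w\ell,b_0]$ and the $(b_r,b_{r+1}]$ are called *blocks*. The block $(w\ell,b_0]$ is *steep*: across it, $G$ falls by at least $N^2$ times its length. A block $I=(b_r,b_{r+1}]$ is given the slope $u_I=u_r\in[-N^2,\Lambda]$. It is *regular* if $|I|\ge N^8$, and *short* otherwise. Writing $I=(b,b']$, minimality at its two ends gives
$$G(t)\ge G(b)+u_I(t-b)\quad(t\in I),\qquad G(b')\le G(b)+(u_I+\eta)|I|. \tag{4}$$

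The *profile* of the path is the list of all the $b_r$, together with the values of $\lfloor G\rfloor$ at block endpoints. By Lemma 1 and (2), $G(0)\le n^2$ with probability $1-O(1/n)$. On that event the profile consists of $O(N^5T/\ell)$ integers of size $O(n^2)$. It therefore belongs to a deterministic set $\mathcal P$ of possible profiles with
$$|\mathcal P|\le\exp(n/N^7). \tag{5}$$

We realise the randomness from time 1 onwards as follows. For each machine, the fractions $\theta$ of its successive interventions are drawn independently in advance. At an intervention in state $x$, we draw $Y$ from its conditional law given $x$ and $\theta$. We then draw a fresh Bernoulli sequence $\zeta_1,\zeta_2,\dots$, which supplies the machine's wear until its next intervention.

**Definition 2 (Regular intervention).** An intervention in machine $i$ at a time $t\in(0,T]$ is *regular* if:

(i) $t$ lies in a regular block;

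(ii) $\theta\le1-N^{-2}$ and $|Y-\theta x|\le\log^2n$;

(iii) for every $j$, any $j$ consecutive terms of $\zeta_1,\dots,\zeta_T$ sum to within $\sqrt j\log n$ of $jp_i$;

(iv) machine $i$ has no intervention in $(t,t+\tau]$.

**Lemma 2.** *Short blocks occupy $O(T/N^2)$ periods, and*
$$E\sum_{I\text{ regular}}u_I|I|\ge-O(T/N^2).$$
*The expected number of irregular interventions in $(0,T]$ is $O(RT/N^2)$.*

**Proof.** Short blocks occupy $O(N^5N^8T/\ell)=O(T/N^2)$ periods. Summing the increments of $G$ over all blocks gives
$$G(T)-G(0)\le\sum_{I\text{ regular}}(u_I+\eta)|I|+O(T/N^2).$$
The left side has mean zero, which proves the inequality.

If steep blocks occupy $T'$ periods, then $G(T)-G(0)\le\Lambda T-N^2T'$. So $ET'\le\Lambda T/N^2$, and (i) fails for an expected fraction $O(N^{-2})$ of the $RT$ interventions. The same bound holds for (ii) by Assumption 2, and for (iii) by Hoeffding's inequality.

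For (iv), let $\Delta$ be the sum of the downward increments of $G$ over $[t,t+\tau]$. By stationarity its mean equals that of the upward increments, so $E\Delta\le\Lambda\tau$. If (iv) fails, (2) gives $h_iY+\Lambda\tau\ge G(t)-\Delta-2\Lambda$. Hence
$$(1-\theta)G(t)\le|Z_i(t)-G(t)|+h_i|Y-\theta x|+\Delta+\Lambda\tau+2\Lambda .$$
By Lemma 1(b), the right side has average $O(\tau)$ over interventions. The left side is at least $n/(4\Lambda^2N^2)$, unless (ii) fails or the event of Lemma 1(c) occurs. Markov's inequality bounds the remaining fraction by $O(\tau N^2/n)=O(N^{-2})$. **q.e.d.**

### 4.3 Expanding runs are rare

Define
$$\psi_i(u)=-\log\max\{1-u/v_i,\ N^{-2}\}.$$
The *score* of an intervention in machine $i$ during a regular block $I$ is $(1-\theta)\psi_i(u_I)$. Outside regular blocks the score is zero. All scores are $O(\log n)$ in absolute value.

Cut each machine's interventions in $(0,T]$ into consecutive *runs* of $N$, discarding an incomplete last run. A run is *regular* if all its interventions are regular. A regular run is *expanding* if the scores of its interventions numbered $2,\dots,N-1$ add up to more than $6\log n$.

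**Proposition 1.** *The probability that there are $M$ or more expanding runs is $O(1/n)$.*

**Proof.** Condition on all the fractions $\theta$. Fix a profile in $\mathcal P$, a machine (whose label we drop), and the ordinal number of one of its runs. Let $\theta_1,\dots,\theta_N$ be the fractions of that run. We may suppose that they are all at most $1-N^{-2}$. Fix also an *itinerary*, that is, a sequence $I_1<\dots<I_N$ of regular blocks of the profile.

*Step 1: entry and exit intervals.* For block endpoints $b$, from the right end of $I_1$ onwards, put
$$S(b)=b-\lfloor G(b)\rfloor/v,\qquad \hat S(b)=\max_{\tilde b\le b}\big\{S(\tilde b)-\eta(b-\tilde b)\big\},$$
where $\tilde b$ ranges over the same endpoints. These quantities are determined by the data we have fixed.

For a block $I=(b,b']$ after $I_1$, let $d_I=(\hat S(b')-\hat S(b))/|I|$. We have $\hat S\ge S$ and $\hat S(b')=\max\{\hat S(b)-\eta|I|,\,S(b')\}$. So $d_I\ge-\eta$ for every block. For regular blocks, (4) also gives $d_I\le(1-u_I/v)^++\eta$.

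With a constant $\kappa\ge1$ to be chosen in Step 2, define
$$A_I=\big[\hat S(b)-\kappa\eta|I|,\ \hat S(b')+\kappa\eta|I|\big],\qquad a_I=|A_I|+1/p,$$
$$B_I(\theta)=\big[(1-\theta)b+\theta\hat S(b),\ (1-\theta)b'+\theta\hat S(b')\big).$$
For $\theta\le1-N^{-2}$ we have $|B_I(\theta)|=(1-\theta+\theta d_I)|I|\ge|I|/(2N^2)$. The intervals $B_I(\theta)$ of successive blocks are therefore adjacent and disjoint. For regular $I$, both $a_I$ and $|B_I(\theta)|$ are $O(N^2|I|)=O(N^{17})$, and $a_I\ge1$.

For regular $I$ we claim that
$$\frac{|B_I(\theta)|}{a_I}\ge\big(1-O(1/N)\big)\,e^{(1-\theta)\psi(u_I)}. \tag{6}$$
Put $\alpha=a_I/|I|=d_I+O(\eta)$ and $\lambda=e^{-\psi(u_I)}$. Both $\lambda$ and $1-\theta$ are at least $N\eta$. Therefore
$$\alpha\le(1+O(1/N))\lambda,\qquad 1-\theta+\theta d_I\ge(1-O(1/N))(1-\theta+\theta\alpha).$$
The ratio in (6) is thus at least $(1-O(1/N))(\theta+(1-\theta)/\lambda)$. The weighted arithmetic–geometric mean inequality gives (6).

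*Step 2: a regular run passes through these intervals.* Suppose that the fixed profile is the actual one, and that the run is regular with intervention times $t_q\in I_q$. Let
$$s(t)=t-X(t)/p=t-Z(t)/v .$$
This is the date at which the machine would have been new, had it worn at its mean rate. It increases at interventions. By (iii), over $j$ consecutive operating periods it changes by at most
$$\Lambda\sqrt j\log n\le\eta j+\Lambda^2\eta^{-1}\log^2n. \tag{7}$$

Let $q\ge2$ and $I=I_q=(b,b']$. By (iv), the machine operates throughout $[b,t_q)$. Take an endpoint $\tilde b\le b$ as in Step 1. Either the machine operates at $\tilde b$, or it has an intervention at $\tilde b$ and operates at $\tilde b+1\le b$. At that operating time, (2) gives $s\ge S(\tilde b)-O(1)$.

Apply (7) to the at most $N$ operating stretches that follow, and note that $N\eta^{-1}\log^2n\le N^5\le\eta|I|$. Maximising over $\tilde b$, we obtain
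$$s(t)\ge\hat S(b)-O(\eta|I|),\qquad b\le t\le t_q .$$
In the other direction, (2) and the two parts of (4) give
$$s(t_q)\le S(b)+(1-u_I/v)^+|I|+O(1)\le\max\{S(b),S(b')\}+O(\eta|I|)\le\hat S(b')+O(\eta|I|).$$
By (7), a bound of the same form holds for $s(b)$. For a large enough constant $\kappa$, it follows that $s(b)$ and $s(t_q)$ lie in $A_I$.

Finally, (ii) gives $s(t_q+1)=(1-\theta_q)t_q+\theta_qs(t_q)+O(\log^2n)$. So $s(t_q+1)$ lies within distance $\ell$ of $B_I(\theta_q)$.

*Step 3: the probability of one link.* Let $2\le q<N$, and write $I=I_q$, $\theta=\theta_q$ and $I'=I_{q+1}=(b,b']$. Let $\mathcal E_q$ be the event that both of the following hold.

- The $q$-th intervention of the run occurs at a time $t\in I$, and $s^+=t+1-Y/p$ is within $\ell$ of $B_I(\theta)$.
- With $j=b-t-1$ and $\xi=(\zeta_1+\dots+\zeta_j-jp)/p$, we have $j\ge\tau/2$, $|\xi|\le\Lambda\sqrt T\log n$ and $s^+-\xi\in A_{I'}$.

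In the situation of Step 2 every $\mathcal E_q$ occurs, because then $s(b)=s^+-\xi$. However, $\mathcal E_q$ is defined whatever the actual profile is, and it is decided as soon as the draws of that intervention are made.

Let $\pi_\theta(I,I')$ be the supremum of the probability of the second condition, over $t\in I$ and over real $s^+$ within $\ell$ of $B_I(\theta)$. We claim that
$$\sum_I|B_I(\theta)|\,\pi_\theta(I,I')\le(1+1/N)\,a_{I'}, \tag{8}$$
where $I$ ranges over the regular blocks between $I_1$ and $I'$.

Fix $z\in A_{I'}$. If $\pi_\theta(I,I')>0$, then $B_I(\theta)\subset[z-D,z+D]$ with $D=O(N\sqrt n\log n)$. By Step 1, all such blocks lie in a time interval of length $4N^2D$. The relevant values $j\ge\tau/2$ therefore differ from one of them, $j_0$, by $O(N^2D)$.

Let $f_j$ be the centred normal density with variance $j(1-p)/p$. We use the de Moivre–Laplace local limit theorem with remainder (see Petrov, 1975, Ch. VII). Uniformly in $p\in[1/\Lambda,1-1/\Lambda]$, and in $y$ on the lattice of span $1/p$ that carries $\xi$,
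$$\Pr(\xi=y)=f_j(y)/p+O(1/j).$$
Also $|\partial_yf_j|=O(1/j)$ and $|\partial_jf_j|=O(j^{-3/2})$. At most $pa_{I'}$ values of $\xi$ put $s^+-\xi$ in $A_{I'}$. For any $y\in B_I(\theta)$, each of these values is within $O(N^{17})$ of $y-z$. Consequently
$$\frac{\pi_\theta(I,I')}{a_{I'}}\le f_{j_0}(y-z)+O\Big(\frac{N^{17}}{\tau}+\frac{N^2D}{\tau^{3/2}}\Big)=f_{j_0}(y-z)+O\Big(\frac{N^{21}}n\Big).$$
Integrate over $y$ in the disjoint intervals $B_I(\theta)$ with $\pi_\theta(I,I')>0$. The density contributes at most 1. The error contributes $O(N^{22}n^{-1/2}\log n)$, which is at most $1/N$ because $\sqrt n\ge N^{24}$. This proves (8).

*Step 4: summing over itineraries.* Keep $I_1$ fixed and apply (8) to sum over $I_2,I_3,\dots,I_{N-1}$ in turn. This gives
$$\sum_{I_2,\dots,I_N}a_{I_2}\prod_{q=2}^{N-1}\frac{|B_{I_q}(\theta_q)|}{a_{I_q}}\,\pi_{\theta_q}(I_q,I_{q+1})\le e\sum_{I_N}a_{I_N}=O(N^2T).$$
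If the scores numbered $2,\dots,N-1$ add up to more than $6\log n$, then by (6) the product of the ratios $|B_{I_q}(\theta_q)|/a_{I_q}$ is at least $cn^6$. There are at most $T$ choices of $I_1$, so
$$\sum_{\text{expanding itineraries}}\ \prod_{q=2}^{N-1}\pi_{\theta_q}(I_q,I_{q+1})=O(N^2T^2n^{-6})\le n^{-3}. \tag{9}$$

*Step 5: many runs at once.* Keep the profile fixed, and fix $M$ distinct runs with an itinerary for each. First reveal the state at time 1 and the wear sequences that precede the first interventions. Then reveal the draws $(Y,\zeta)$ of the interventions in order of time and machine label.

The time and machine of the next intervention are determined by what has been revealed, and its sequence $\zeta$ is fresh. So each event $\mathcal E_q$ has conditional probability at most its bound $\pi$ when it is decided. We may assume that these bounds are positive. The running product of the ratios $\mathbf 1_{\mathcal E_q}/\pi$ is then a supermartingale. Hence the probability that all the events occur is at most the product of all the bounds.

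Sum over the itineraries using (9). Then sum over the at most $\binom{MT}{M}\le(eT)^M$ choices of runs, and over the $|\mathcal P|\le e^M$ profiles. The total is at most $(e^2T/n^3)^M=O(1/n)$. The actual profile lies outside $\mathcal P$ with probability $O(1/n)$. **q.e.d.**

### 4.4 Concentration of the cut-off level

Let $\varepsilon=(\log n/N)^{1/2}$.

**Proposition 2.** $E|G(\ell)-G(0)|=O(\varepsilon\ell)$.

**Proof.** Note that $MN\le RT/N$. By Lemma 2 and Proposition 1, the expected number of interventions in incomplete, irregular or expanding runs is $O(RT/N)$. There are at most $RT/N$ other runs, and each has total score at most $O(\log n)$. Weighting the scores of machine $i$ by $v_i/\mu_{i,1}$, we get
$$E\sum_{I\text{ regular}}\ \sum_{t\in I}\ \sum_{i\in Q(t)}\frac{1-\theta}{\mu_{i,1}}\,v_i\psi_i(u_I)\le O(RT\varepsilon^2), \tag{10}$$
where $\theta$ is the fraction of the intervention in question.

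We may replace $(1-\theta)/\mu_{i,1}$ by its mean, 1. To see this, fix a profile in $\mathcal P$ and now reveal each $\theta$ only when it is used. The difference between the two sums, computed with that profile, is a martingale with $RT$ increments of size $O(\log n)$. By Azuma's inequality, its absolute value exceeds $RT/N$ with probability at most $2\exp(-cM/\log^2n)$. By (5), the difference for the actual profile is at most $RT/N$ with probability $1-O(1/n)$. It is always $O(RT\log n)$, so the replacement preserves (10).

Next, for $u\le\Lambda$,
$$v_i\psi_i(u)\ge u+\frac{(u^+)^2}{2\Lambda}.$$
Indeed, put $z=u/v_i\le\Lambda^3$. If $z\le1-N^{-2}$, use $-\log(1-z)\ge z+(z^+)^2/2$. Otherwise $\psi_i(u)=2\log N\ge z+z^2/2$, since $n$ is large.

This lower bound does not depend on $i$, and $|Q(t)|=R$. So (10) and Lemma 2 give
$$E\sum_{I\text{ regular}}(u_I^+)^2|I|=O(T\varepsilon^2).$$
By the Cauchy–Schwarz inequality, $E\sum_{I\text{ regular}}u_I^+|I|=O(T\varepsilon)$.

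By (4) and Lemma 2, the positive parts of the increments of $G$ across the $T/\ell$ windows add up to at most $\sum_{I\text{ regular}}(u_I^++\eta)|I|+O(T/N^2)$. These increments are identically distributed and have mean zero. The claim follows. **q.e.d.**

From now on, $\gamma=1/200$.

**Theorem 1 (Concentration).** *Under Assumptions 1 and 2, every linear index policy satisfies, in its stationary regime and for each fixed $k\ge0$,*
$$\big\langle\,|Z-g|\,(1+Z/n)^k\,\big\rangle=O(n^{1-\gamma}),$$
*where $g$ is given by (3). The bound is uniform in $R\ge1$ and in the fleet.*

**Proof.** Let $U(t)=\sum_iZ_i(t)/\mu_{i,1}$. Its conditional drift is $Rg-\sum_{i\in Q(t)}Z_i(t)+O(R)$. Summing over $0\le t<H$ shows that $g-G(0)$ equals, up to $O(1)$, the conditional expectation given the state at time 0 of
$$\frac{U(H)-U(0)}{RH}+\frac1{RH}\sum_{t<H}\sum_{i\in Q(t)}\big(Z_i(t)-G(t)\big)+\frac1H\sum_{t<H}\big(G(t)-G(0)\big).$$
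By Lemma 1, $EU=O(Rn^2)$, and the middle term has mean absolute value $O(1)$. Proposition 2 and the bound $E|G(1)-G(0)|\le2\Lambda$ give $E|G(t)-G(0)|=O(\varepsilon t+\ell)$. Hence
$$E|G-g|=O(n^2/H+\varepsilon H+\ell).$$
Take $H=\lceil n/\sqrt\varepsilon\rceil$. With Lemma 1(b), we obtain
$$\langle|Z-g|\rangle=O(n\sqrt\varepsilon)=O(n^{1-1/192}\log n).$$

To insert the factor $(1+Z/n)^k$, choose $\delta>0$ with $k\delta<1/192-\gamma$. On $\{Z\le n^{1+\delta}\}$ the factor is $O(n^{k\delta})$. The complement contributes $O(1)$, by Lemma 1(a) with $m$ large. **q.e.d.**

## 5. Closed-Form Expressions for the Cost of Index Policies

### 5.1 General costs

**Assumption 3.** Each $K_i(x)$ tends to infinity with $x$. For some $k\ge1$ and some cost scale $\bar K>0$, which may depend on $n$,
$$K_i(x)\le\bar K(1+x/n)^k,\qquad |C_i(x+1)-C_i(x)|\le\bar K(1+x/n)^k,\qquad C_i(0)\le\bar Kn .$$

Let $F_i(x)=p_i^{-1}\sum_{z<x}K_i(z)$. Suppose that machine $i$, taken alone, is attended whenever it reaches the *control limit* $x$. The mean length and mean cost of a cycle are then
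$$L_i(x)=1+\frac{E[x-Y_i(x)]}{p_i},\qquad \Gamma_i(x)=C_i(x)+F_i(x)-EF_i(Y_i(x)).$$
Its average cost is $J_i(x)=\Gamma_i(x)/L_i(x)$. With $\sigma_i=p_i/\mu_{i,1}$, we have $L_i(x)=x/\sigma_i+O(1)$.

Part (b) of the next lemma is Whittle's Lagrangian bound.

**Lemma 3.** *Let Assumptions 1–3 hold.*

*(a) In the stationary regime of a linear index policy, $E[\mathbf 1_{\{i\in Q\}}L_i(X_i)]=1$ for each $i$, and $V^h=E\sum_{i\in Q}\Gamma_i(X_i)$.*

*(b) For a charge $W\ge0$, let $\rho_i=\inf_x(\Gamma_i(x)+W)/L_i(x)$. Then $V^*\ge\sum_i\rho_i-WR$.*

**Proof.** Part (a) states that $X_i$ and $F_i(X_i)$ have zero mean drift. Lemma 1 provides the integrability and identifies $V^h$ with the stationary mean cost.

For (b), put $\phi_i(x)=\rho_ix/p_i-F_i(x)$. This function is bounded above because $K_i(x)\to\infty$. Under operation, the cost plus the drift of $\phi_i$ equals $\rho_i$. Under intervention, the cost plus $W$ plus the drift of $\phi_i$ equals $\Gamma_i(x)+W-\rho_i(L_i(x)-1)$, which is at least $\rho_i$. Sum over machines and periods, use $|Q(t)|\le R$, and divide by the horizon. **q.e.d.**

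**Theorem 2 (Decoupling and optimality).** *Let Assumptions 1–3 hold.*

*(a) For every linear index policy and integers $x_i=g/h_i+O(1)$,*
$$V^h=\sum_iJ_i(x_i)+O(\bar KMn^{-\gamma}).$$

*(b) Suppose that, for some $W\ge0$, the ratios $(\Gamma_i+W)/L_i$ have minimisers $x_i^*\in[n/\Lambda,\Lambda n]$ with*
$$\Big|\sum_i\frac1{L_i(x_i^*)}-R\Big|\le\frac{\Lambda R}n.$$
*Then the policy that ranks machines by $X_i/x_i^*$ has average cost at most $V^*+O(\bar KMn^{-\gamma})$.*

**Proof.** (a) The $x_i$ are of exact order $n$, so $J_i(x_i)=O(\bar K)$. Couple $Y_i(x)$ and $Y_i(x_i)$ through a common $\theta_i$. Then $E|Y_i(x)-Y_i(x_i)|\le|x-x_i|+O(1)$, and both variables are at most $\max\{x,x_i\}$. The function $\Gamma_i-J_i(x_i)L_i$ vanishes at $x_i$, so Assumption 3 gives
$$|\Gamma_i(x)-J_i(x_i)L_i(x)|=O\big(\bar K(1+x/n)^k(|x-x_i|+1)\big).$$
By Lemma 3(a),
$$V^h-\sum_iJ_i(x_i)=E\sum_{i\in Q}\big[\Gamma_i(X_i)-J_i(x_i)L_i(X_i)\big].$$
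By Theorem 1 and Lemma 1(a), this is $O(\bar KRn^{1-\gamma})=O(\bar KMn^{-\gamma})$.

(b) Take $h_i=n/x_i^*$. Then $g=(n/R)\sum_i\sigma_i/x_i^*=n+O(1)$, so (a) applies with $x_i=x_i^*$. Lemma 3(b) gives $V^*\ge\sum_iJ_i(x_i^*)-\Lambda WR/n$. Comparing the limits $x_i^*$ and $2x_i^*$ yields
$$W\Big(\frac1{L_i(x_i^*)}-\frac1{L_i(2x_i^*)}\Big)\le J_i(2x_i^*)=O(\bar K).$$
Thus $W=O(\bar Kn)$, and $WR/n=O(\bar KM/n)$. **q.e.d.**

**Comment.** The hypothesis in (b) says that the relaxed problem uses the whole crew and gives the machines comparable control limits. Neither indexability nor monotonicity of the costs is needed.

### 5.2 Costs of a common degree

**Assumption 4.** For a fixed real $k\ge1$,
$$|K_i(x)-c_ix^k|\le\Lambda(1+x)^{k-1},\qquad c_i\in[1/\Lambda,\Lambda].$$
Each $C_i$ is affine, with coefficients in $[0,\Lambda]$.

This covers the linear and quadratic cost functions of Ruiz-Hernández et al. (2020). It implies Assumption 3 with $\bar K=O(n^k)$. Define
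$$h_i^*=\Big(\frac{c_i\,\mu_{i,k+1}}{p_i}\Big)^{1/(k+1)},\qquad g^*=\frac1R\sum_i\sigma_ih_i^*,\qquad \omega_i=\frac{\sigma_ih_i^*}{Rg^*}.$$
The $\omega_i$ sum to one. Assumptions 2 and 4 give
$$\Gamma_i(x)=\frac{(h_i^*x)^{k+1}}{k+1}+O(1+x^k). \tag{11}$$

**Theorem 3 (Performance ratio).** *Under Assumptions 1, 2 and 4,*
$$V^*=\frac{R\,(g^*)^{k+1}}{k+1}\big(1+O(n^{-\gamma})\big).$$
*Every linear index policy satisfies, with $r_i=h_i/h_i^*$,*
$$\frac{V^h}{V^*}=\Big(\sum_i\omega_ir_i\Big)^k\sum_i\omega_ir_i^{-k}+O(n^{-\gamma}). \tag{12}$$
*In particular, weights proportional to $h_i^*$ give the ratio $1+O(n^{-\gamma})$.*

**Proof.** Theorem 2(a) and (11) give
$$V^h=\frac{g^k}{k+1}\sum_i\frac{\sigma_i(h_i^*)^{k+1}}{h_i^k}\,\big(1+O(n^{-\gamma})\big).$$
Since $g=g^*\sum_i\omega_ir_i$, the main term is $R(g^*)^{k+1}/(k+1)$ times the product in (12). The choice $h=h^*$, allowed after enlarging $\Lambda$, gives the upper bound on $V^*$.

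For the lower bound, take $W=k(g^*)^{k+1}/(k+1)$ and put $\Psi_i(x)=(h_i^*x)^{k+1}/(k+1)+W$. Both $n^k$ and $1+x^k$ are $O(\Psi_i(x)/n)$. By (11),
$$\Gamma_i(x)+W\ge(1-O(1/n))\Psi_i(x).$$
Young's inequality gives $(g^*)^kh_i^*x\le\Psi_i(x)$, and hence
$$\sigma_ih_i^*(g^*)^kL_i(x)\le(1+O(1/n))\Psi_i(x).$$
So $\rho_i\ge(1-O(1/n))\sigma_ih_i^*(g^*)^k$. Lemma 3(b) now yields $V^*\ge(1-O(1/n))R(g^*)^{k+1}/(k+1)$. **q.e.d.**

**Definition 3 (Whittle index).** The index $W_i(x)$ is the charge at which the control limits $x$ and $x+1$ have equal average cost:
$$W_i(x)=L_i(x)\,\frac{\Gamma_i(x+1)-\Gamma_i(x)}{L_i(x+1)-L_i(x)}-\Gamma_i(x). \tag{13}$$

This is the standard average-cost formula for Whittle's index in threshold models. It agrees with the definition through passive sets when the machine is indexable and (13) is increasing (Niño-Mora, 2006; Ayesta et al., 2021). Our result concerns the policy given by (13) and uses neither property.

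We also consider the pure deterioration index of Ruiz-Hernández et al. (2020, Corollary 2). As the discount factor tends to one, it becomes
$$\widetilde W_i(x)=\big[K_i(x)+p_i(C_i(x+1)-C_i(x))\big](L_i(x)-1)-\Gamma_i(x). \tag{14}$$

**Corollary 1 (Asymptotic optimality of Whittle's policy).** *Let Assumptions 1 and 4 hold. Let each machine have the repair law (1), with $\nu_i=0$ or $\nu_i\in[1/\Lambda,\infty]$. Then, for every $R\ge1$, the policy with indices (13) has average cost*
$$\big(1+O((R/M)^{1/200})\big)\,V^* .$$
*If all $\nu_i\ge1/\Lambda$, the same holds for the indices (14).*

**Proof.** Assumption 2 holds after enlarging $\Lambda$. Let $\chi=P_i^1(x+1,x)\le1/(x+1)$. The variable $Y_i(x+1)$ equals $x$ with probability $\chi$, and otherwise is distributed as $Y_i(x)$. Therefore
$$L_i(x+1)-L_i(x)=\frac{1-\chi E[x-Y_i(x)]}{p_i}\ge\frac1{x+1},$$
$$\Gamma_i(x+1)-\Gamma_i(x)=C_i(x+1)-C_i(x)+\frac{K_i(x)}{p_i}-\chi\big(\Gamma_i(x)-C_i(x)\big).$$

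If $\nu_i\ge1/\Lambda$, then $\chi\le e^{-x/\Lambda}$ and $\mu_{i,1}=\mu_{i,k+1}=1$. If $\nu_i=0$, then $\chi=1/(x+1)$, $\mu_{i,1}=1/2$ and $\mu_{i,k+1}=(k+1)/(k+2)$. In both cases the first difference is $1/\sigma_i+O(1/(1+x))$, and the second is $(h_i^*)^{k+1}x^k+O((1+x)^{k-1})$. By (11),
$$W_i(x)=\frac k{k+1}(h_i^*x)^{k+1}+O(1+x^k).$$
So (13) defines a linear index policy with weights proportional to $h_i^*$, and Theorem 3 applies.

Similarly,
$$\widetilde W_i(x)=\Big(\frac{\mu_{i,1}}{\mu_{i,k+1}}-\frac1{k+1}\Big)(h_i^*x)^{k+1}+O(1+x^k). \tag{15}$$
When all $\nu_i\ge1/\Lambda$, the bracket equals $k/(k+1)$ for every machine. **q.e.d.**

## 6. Assessment of Alternative Policies

Formula (12) makes it possible to compare policies without simulation. Assumptions 1, 2 and 4 remain in force.

### 6.1 The naïve policy

Attending the most worn machines corresponds to $h_i=1$. For linear costs, the main term of (12) is then
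$$\frac{\big(\sum_i\sigma_i\big)\big(\sum_i\sigma_i(h_i^*)^2\big)}{\big(\sum_i\sigma_ih_i^*\big)^2}.$$
The limiting relative loss is therefore the squared coefficient of variation of the $h_i^*$, under weights proportional to $\sigma_i$.

### 6.2 The price of ignoring imperfection

The *myopic* policy computes (13) as if interventions were perfect, and applies these indices to the true machines.

**Corollary 2.** *Suppose also that, for every $i$ and $x\ge1$, the law $P_i^1(x,\cdot)$ is supported on $\{0,\dots,x-1\}$ and is non-increasing there. Then the ratio of the myopic policy's cost to $V^*$ is at most $\mathcal R_k+O(n^{-\gamma})$, where*
$$\mathcal R_k=\frac{k^k(1+s)^{k+1}}{(k+1)^{k+1}s^k},\qquad s=\frac{1-\bar r^{-k}}{\bar r-1},\qquad \bar r=\Big(\frac{k+2}{k+1}\Big)^{1/(k+1)}.$$
*The constant $\mathcal R_k$ is best possible. In particular,*
$$\mathcal R_1=\frac12+\frac5{4\sqrt6}=1.0103\ldots,\qquad \mathcal R_2=1.0069\ldots$$

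**Proof.** By the proof of Corollary 1, the myopic policy is a linear index policy with weights $(c_i/p_i)^{1/(k+1)}$. So $r_i=\mu_{i,k+1}^{-1/(k+1)}$.

A non-increasing law is stochastically smaller than the uniform law on the same range, and $Y_i(x)/x$ converges in law to $\theta_i$. Hence $E\theta_i^{k+1}\le1/(k+2)$, and $1\le r_i\le\bar r$.

By convexity, $r^{-k}\le1+s-sr$ on $[1,\bar r]$, with equality at both ends. With $y=\sum_i\omega_ir_i$, the main term of (12) is at most $y^k(1+s-sy)$. This function is unimodal and equals 1 at both ends of $[1,\bar r]$. Its maximum is $\mathcal R_k$, attained at $y=k(1+s)/((k+1)s)$.

Perfect repair gives $r_i=1$, and uniform repair gives $r_i=\bar r$. Fleets that mix the two in suitable proportions attain $\mathcal R_k$ in the limit. **q.e.d.**

**Comment.** Ruiz-Hernández et al. (2020) report differences below 0.6% between their policy and the myopic one. Their experiments include discounting and failures, so Corollary 2 does not apply to them directly, but it points to a reason. Repair quality enters the optimal weights only through $(1-E\theta_i^{k+1})^{1/(k+1)}$, and the loss is of second order in the error of the weights.

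The form of the correction matters when the residual wear is proportional to the state. The index (14) treats the law of the repair outcome as unaffected by postponement. For $k=1$, (15) gives $r_i^2=1/2$ under perfect repair and $r_i^2=1/4$ under uniform repair. On a fleet in which the two groups have equal total weight $\omega$, its limiting ratio is $(1+\sqrt2)^2/(4\sqrt2)=1.0303\ldots$. This exceeds the worst case of the myopic policy, whereas (13) is asymptotically optimal on the same fleet.

## 7. Conclusions

For pure deterioration under average cost, a large number of machines per repairman is enough for linear index policies to behave like independent control-limit rules. The crew may consist of one person, and all the machines may differ within fixed bounds. The mechanism is the randomness of wear, which removes the cycles present in the deterministic model. For costs of a common degree, this gives the limiting cost of every linear index policy. It also gives asymptotic optimality of Whittle's policy under perfect, geometric and uniform repair.

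The exponent $1/200$ has not been optimised, and the error bounds are not numerically informative for fleets of a few dozen machines. The analysis does not cover breakdowns that reset a machine, wear probabilities that depend on the state, or a fixed discount factor. When the cost functions have different shapes, Theorem 2(b) provides an asymptotically optimal index under its stated conditions, but makes no claim for Whittle's own.

## References

Anily, S., Glass, C. A. and Hassin, R. (1998). The scheduling of maintenance service. *Discrete Applied Mathematics*, 82:27–42.

Ayesta, U., Gupta, M. K. and Verloop, I. M. (2021). On the computation of Whittle's index for Markovian restless bandits. *Mathematical Methods of Operations Research*, 93:179–208. Preprint arXiv:1906.10946.

Bar-Noy, A., Bhatia, R., Naor, J. and Schieber, B. (2002). Minimizing service and operation costs of periodic scheduling. *Mathematics of Operations Research*, 27:518–544.

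Crooks, G. E. (1999). Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E*, 60:2721–2726.

Gast, N., Gaujal, B. and Yan, C. (2023). Exponential asymptotic optimality of Whittle index policy. *Queueing Systems*, 104:107–150.

Glazebrook, K., Mitchell, H. and Ansell, P. (2005). Index policies for the maintenance of a collection of machines by a set of repairmen. *European Journal of Operational Research*, 165:267–284.

Glazebrook, K., Ruiz-Hernández, D. and Kirkbride, C. (2006). Some indexable families of restless bandit problems. *Advances in Applied Probability*, 38:643–672.

Guha, S., Munagala, K. and Shi, P. (2010). Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1):3.

Kadota, I., Sinha, A., Uysal-Biyikoglu, E., Singh, R. and Modiano, E. (2018). Scheduling policies for minimizing age of information in broadcast wireless networks. arXiv:1801.01803.

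Kijima, M. (1989). Some results for repairable systems with general repair. *Journal of Applied Probability*, 26:89–102.

Kriouile, S., Assaad, M. and Maatouk, A. (2021). On the global optimality of Whittle's index policy for minimizing the age of information. arXiv:2102.02528.

Kuszmaul, J. (2022). Bamboo trimming revisited: simple algorithms can do well too. arXiv:2201.07350.

Niño-Mora, J. (2006). Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock M/G/1 queues. *Mathematics of Operations Research*, 31:50–84.

Niño-Mora, J. (2023). Markovian restless bandits and index policies: a review. *Mathematics*, 11:1639.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Ruiz-Hernández, D., Pinar-Pérez, J. M. and Delgado-Gómez, D. (2020). Multi-machine preventive maintenance scheduling with imperfect interventions: a restless bandit approach. *Computers & Operations Research*, 119:104927.

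Tian, D. and Shone, R. (2026). Dynamic repair and maintenance of heterogeneous machines dispersed on a network: a rollout method for online reinforcement learning. arXiv:2602.19277.

Tripathi, V. and Modiano, E. (2019). A Whittle index approach to minimizing functions of age of information. arXiv:1908.10438.

Verloop, I. M. (2016). Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability*, 26:1947–1995.

Weber, R. and Weiss, G. (1990). On an index policy for restless bandits. *Journal of Applied Probability*, 27:637–648.

Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298.

Whittle, P. (1996). *Optimal Control: Basics and Beyond*. Wiley.

Zhang, X., Hong, Y. and Wang, W. (2025). Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.
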